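# A polylogarithmic approximation for nonconcave utility maximization in undirected connectionless networks with capacity excess ε

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic allocation with nonconcave utilities is usually approached through convex relaxations, whose value can be far from the true optimum. This paper proves a guarantee that holds for all nondecreasing utilities. It assumes that both directions of a link share its capacity, that next hops may be chosen freely, and that no minimum rates are imposed. On a network with $n$ nodes, a randomized polynomial-time algorithm exceeds each capacity by a factor of at most $1+\varepsilon$ and obtains, in expectation, an $\Omega(\varepsilon/\log^3 n)$ fraction of the optimal utility. The rate of a single source may be much larger than the link capacities. For nondecreasing polynomial-like utilities of degree $\ell$, the approximation ratio is $O(\ell\log^3 n)$ with no capacity excess. The exponents of $1/\varepsilon$ and $\ell$ are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm solves a linear program, samples from its solution, and solves a second linear program. Its analysis rests on a statistical multiplexing theorem for undirected networks that does not require the sources to be small.

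*Keywords:* Network utility maximization; Nonconcave utility function; Connectionless networks; All-or-nothing flow; Approximation algorithm

## 1. Introduction

The quality of a video stream improves in steps as its rate grows. A user who receives half of the rate needed for the next step may gain nothing from it. Allocating bandwidth among such users is therefore a nonconcave network utility maximization (NUM) problem.

Wang, Ashour, Lagoa, Aybat, and Che (2019) studied this problem for connectionless networks, where routers forward by destination. They approximated staircase utilities by polynomials of degree at most $\ell$ in $r^{1/\ell}$, formed a moment relaxation, and solved it by a distributed method. Their relaxation is convex when its order is at most $\ell$, whereas its convergence to the original problem is asserted as the order tends to infinity. This leaves open how much of the true optimum an efficient algorithm can secure.

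Two obstacles stand in the way. First, treating each utility separately ignores the routes that a source needs when it transmits at full rate. The resulting error can grow linearly with the network (Example 1). Second, a source that saturates its routes can collide with another source on every link. If the routes are fixed, this makes the problem as hard as the independent set problem (Example 2).

In the model of Wang et al., the two directions of a link draw on one capacity. We show that this feature removes both obstacles once next hops may be chosen freely. There are three results, all under the assumptions of Section 4.

1. Suppose that each source fits in the network alone, and that sources are active independently with mean load at most $\rho$ times capacity. After rerouting, only an $O(\rho\log n\log(n/\rho))$ fraction of the expected traffic is lost (Theorem 1).
2. Arbitrary nondecreasing utilities admit an $O(\varepsilon^{-1}\log^3 n)$ approximation with capacities multiplied by $1+\varepsilon$ (Theorem 2). The utilities of Wang et al. admit an $O(\ell\log^3 n)$ approximation within the given capacities (Corollary 1).
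3. Neither $1/\varepsilon$ nor $\ell$ can be replaced by a smaller power unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

## 2. Related work

Fazel and Chiang (2005) applied sum-of-squares relaxations to nonconcave NUM. Hande, Zhang, and Chiang (2007) gave conditions under which price-based control reaches the optimum. Bi and Tang (2016) bounded the duality gap additively, by a quantity that grows with the number of links. None of these results gives a polylogarithmic ratio on general networks.

With single-step utilities, NUM is the all-or-nothing multicommodity flow problem. Chekuri, Khanna, and Shepherd (2005, 2013) obtained polylogarithmic ratios in undirected graphs for unit demands, with no capacity excess. Extensions to general demands require that no demand exceed the smallest capacity (the *no-bottleneck assumption*), or allow an excess proportional to the largest demand. Without that assumption, closely related problems are polynomially hard to approximate (Shepherd & Vetta, 2015).

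For arbitrary demands, the closest result is that of Chaturvedi et al. (2020). They obtain nearly optimal throughput, even in directed graphs, but multiply capacities by $O(\log n/\log\log n)$. To our knowledge, no polylogarithmic ratio was known for arbitrary demands in undirected graphs with any constant capacity factor. The factor here is $1+\varepsilon$. Some power of $\log n$ in the ratio is unavoidable under a standard complexity assumption (Andrews et al., 2010).

Several tools are borrowed. The relaxation in Section 5.1 is the one used by Chaturvedi et al. The decomposition in Lemma 3 follows Räcke (2002) and Chekuri et al. (2005), although here it appears only in the analysis. Ball growing goes back to Leighton and Rao (1999). Sampling from a relaxation and then resolving conflicts is the framework of Chekuri, Vondrák, and Zenklusen (2014). The new steps are Lemmas 1 and 2, which bound how much a given traffic pattern can obstruct all other sources, even when it saturates links.

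## 3. Notation

The network is a simple undirected graph with $n\ge2$ nodes and $m$ links. Link $l$ has capacity $c_l>0$. For a node set $X$, let $c(\delta X)$ be the total capacity of the links with exactly one end in $X$. A link *touches* $X$ if it has at least one end in $X$.

A *path flow* $f$ assigns values $f_P\ge0$ to simple paths with at least one link. Its size is $|f|=\sum_P f_P$, and its load on link $l$ is $f(l)=\sum_{P\ni l}f_P$. We write $f\le c$ if $f(l)\le c_l$ for all $l$. For link lengths $\lambda$, put $\lambda\cdot f=\sum_l\lambda_lf(l)$ and $\lambda\cdot c=\sum_l\lambda_lc_l$.

A *demand* is a list of node pairs with nonnegative amounts. A *routing* of it is a path flow $g\le c$ that carries these amounts between the pairs. The demand is *routable* if it has a routing. The symbols $C,C_0,C_1,C_2$ denote absolute constants.

## 4. Problem statement

Each source $s$ is a distinct node. It has a set $\mathcal D_s\not\ni s$ of destinations, a maximum rate $\zeta_s$, and a utility $U_s$ of its aggregate rate. The problem is

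$$
\mathrm{OPT}=\max\Big\{\sum_sU_s(|f_s|):\ f_s\text{ is a path flow from }s\text{ to }\mathcal D_s,\ \ |f_s|\le\zeta_s,\ \ \sum_sf_s\le c\Big\}. \tag{1}
$$

**Assumption 1.** Both directions of a link share its capacity, and every node may forward on any of its links.

If each host has one access link, this is the network of Wang et al. with unrestricted next hops. Example 2 shows that freedom in the next hops is needed.

**Assumption 2.** There are no minimum rates. Each $U_s$ is nondecreasing and right-continuous on $[0,\zeta_s]$, with $U_s(0)=0$.

**Assumption 3.** An oracle evaluates $U_s$ and returns the least rate at which $U_s$ reaches a given value.

The oracle is immediate for tabulated staircases. We call a utility *polynomial-like of degree $\ell$* if

$$U_s(r)=\sum_{i=1}^{\ell}a_{s,i}\,r^{i/\ell}. \tag{2}$$

## 5. Main results

### 5.1. Convex relaxation

Let $\bar r_s$ be the smaller of $\zeta_s$ and the maximum flow from $s$ to $\mathcal D_s$. Put $u=\max_sU_s(\bar r_s)$, so that $u\le\mathrm{OPT}\le nu$. We may assume $u>0$. Let $\tau=\lceil\log_2 2n\rceil$.

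An *option* is a pair $j=(s,t)$ with $t\in\{0,\dots,\tau\}$ and $2^{-t}u\le U_s(\bar r_s)$. Its profit and its rate are

$$p_j=2^{-t}u,\qquad d_j=\min\{r:U_s(r)\ge p_j\}>0.$$

There are $J\le n(\tau+1)$ options. With $x_j$ a flow from the source of option $j$ to its destinations, consider

$$
\mathrm{LP}=\max\Big\{\sum_jp_jy_j:\ 0\le y_j\le1,\ \ |x_j|=y_jd_j,\ \ x_j\le y_jc,\ \ \sum_jx_j\le c\Big\}. \tag{3}
$$

In link variables, (3) has polynomial size. The constraint $x_j\le y_jc$ says that the routes of option $j$ remain feasible when scaled up to its full rate.

**Proposition 1.** $\mathrm{LP}\ge\mathrm{OPT}/4$.

**Proof.** Take an optimum of (1). The sources with utility below $2^{-\tau}u$ contribute at most $u/2\le\mathrm{OPT}/2$. For every other source, set $y_j=1$ for the most profitable option that it reaches, and scale its flow down to size $d_j$. This keeps at least half of its utility. ∎

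### 5.2. Routing a random sample

Let $f_1,\dots,f_J$ be any path flows, and let $y\in[0,1]^J$ satisfy

$$f_j\le c\ \text{ for every }j,\qquad \sum_jy_jf_j\le c. \tag{4}$$

For a set $R$ of indices, each path $P$ of $f_j$, $j\in R$, requests the amount $f_{j,P}$ between its two ends. The *shortfall* $\operatorname{sh}(R)$ is the least total amount by which these requests must be reduced to become routable. The routing may use any paths.

**Theorem 1.** *Assume (4) and $0<\rho\le1/2$. Let $R$ contain each $j$ independently with probability $\rho y_j$. Then*

$$
\mathbb E\operatorname{sh}(R)\le C_0\,\rho\,\ln n\,\ln(n/\rho)\ \mathbb E\sum_{j\in R}|f_j|.
$$

**Proof.** See Appendix A.

The usual multiplexing argument applies a concentration inequality on each link, and needs every source to be small relative to that link. In Theorem 1, a source may saturate every link that it uses, and its paths may be arbitrarily long.

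### 5.3. The algorithm

Fix $\varepsilon\in(0,1]$. If $\varepsilon<1/n$, serving one source with utility $u$ already obtains $\varepsilon\,\mathrm{OPT}$, and the algorithm does so. Otherwise put

$$
\eta=\frac{\varepsilon}{16},\qquad \rho=\frac{\eta}{C_2\ln^2n},\qquad L=\tau+1+\Big\lceil\log_2\frac{Jm}{\eta^2}\Big\rceil=O(\log n).
$$

The constant $C_2$ is chosen so that $\rho\le1/2$ and $C_0\rho\ln n\ln(n/\rho)\le\eta$. This is possible because $\eta\ge1/(16n)$. The *class* of option $j$ is $k_j=\lfloor\log_2(p_j/d_j)\rfloor$.

**Algorithm 1 (sample and re-solve).**

1. Solve (3).
2. Draw $\kappa$ uniformly from $\{0,\dots,L-1\}$. Put each option with $k_j\equiv\kappa\pmod L$ in $R$, independently with probability $\rho y_j$.
3. Maximize $\sum_{j\in R}p_jz_j$ over $z\in[0,1]^R$, subject to the options sending rates $z_jd_j$ simultaneously within the capacities $c$.
4. Call option $j$ *served* if $z_j\ge1/(1+\varepsilon)$. Each source keeps only its most profitable served option, if any, and multiplies the flow of that option by $1/z_j$.

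**Theorem 2.** *Under Assumptions 1–3, the algorithm runs in polynomial time. It returns flows with rates $r_s\le\zeta_s$ and total load at most $(1+\varepsilon)c$, and*

$$
\mathbb E\sum_sU_s(r_s)\ge\frac{\varepsilon}{C\ln^3n}\,\mathrm{OPT}.
$$

**Corollary 1.** *Under Assumptions 1 and 2, suppose that all utilities have the form (2) with rational coefficients. Then an allocation that is feasible for (1), with expected utility $\Omega(\mathrm{OPT}/(\ell\ln^3n))$, can be computed in time polynomial in $\ell$ and the input size.*

**Proof.** See Appendix B for both statements.

### 5.4. Optimality of the dependence on ε and ℓ

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $a\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees either of the following in expectation, even with one destination and a utility common to all sources:*

*(a) ratio $\varepsilon^{-(1-\gamma)}\ln^an$ with capacities $(1+\varepsilon)c$, for single-step utilities and $\varepsilon$ given in the input;*

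*(b) ratio $\ell^{1-\gamma}\ln^an$ with capacities $c$, for nondecreasing utilities (2) and $\ell$ given in the input.*

**Proof.** See Appendix C.

The same construction rules out the ratio $n^{1/2-\gamma}$ for step utilities without capacity excess. Thus the excess in Theorem 2 cannot be removed.

### 5.5. Forwarding by destination

The output needs no per-source forwarding state. For each destination, add all paths that end there, directed toward it, and cancel directed cycles. This preserves every source rate and increases no load. Each router then splits the traffic for that destination in proportion to its outgoing flows. The resulting tables are loop-free.

## 6. Examples

**Example 1 (separate convexification).** Take a ring of $n$ unit links. Each node is a source whose destination is its clockwise neighbor. Its utility is 1 at its maximum rate 2, and 0 below that rate.

Any source can be served alone. For any two sources, their two direct links form a cut that separates both pairs. Hence the optimum is 1, even if the capacities are multiplied by any factor below 2.

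However, all sources can send rate 1 at once. A relaxation that keeps the flow constraints and replaces each utility by a concave upper bound therefore has value at least $n/2$. The constraint $x_j\le y_jc$ in (3) excludes this solution.

**Example 2 (prescribed next hops).** Given a graph on $N$ vertices, create a unit link for each edge. Give each vertex a source, its own destination, and one prescribed route through the links of its incident edges. Join these links by private links. Let the utility be a unit step at rate 1.

With any capacity factor below 2, the served sources form an independent set. So Theorem 2 has no polylogarithmic analogue for prescribed tables unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the complete graph, $y_j=1/2$ satisfies (4). Any sample of at least two sources loses at least half of its traffic on the prescribed routes. Thus rerouting is also essential in Theorem 1.

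## 7. Discussion

Under Assumptions 1–3, the approximability of nonconcave NUM is determined up to logarithmic factors by one parameter. It is $1/\varepsilon$ when capacity may be added, and $\ell$ for the utilities (2) when it may not. The number of destinations, the path lengths and the ratio of rates to capacities do not enter the bounds.

The algorithm is stated in centralized form. Its two optimization steps are linear flow problems, but (3) keeps a separate flow for each option, and we prove no bound on the communication needed to solve them. A distributed implementation with only per-destination state remains open, as does the best power of $\log n$.

## Appendix A. Proof of Theorem 1

We use the following form of Bourgain's (1985) theorem; see also Linial, London, and Rabinovich (1995). There is $\beta=O(\log n)$, with $\beta\ge1$, such that every pseudometric $\operatorname{dist}$ on at most $n$ points satisfies

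$$\operatorname{dist}(v,v')\le\sum_{X\text{ separating }v,v'}a_X\le\beta\operatorname{dist}(v,v')$$

for some coefficients $a_X\ge0$ and all points $v,v'$.

In Lemmas 1 and 2, $H$ is a connected subgraph with node set $V$, and all cuts and routings are taken in $H$. Its nodes have weights $w\ge0$ with total $W$. For $0<\phi\le1$, call $H$ *$\phi$-linked* if

$$c(\delta X)\ge\phi\min\{w(X),w(V\setminus X)\}\quad\text{for all }X\subseteq V.$$

Define

$$\Gamma(M)=\frac{C_1}{\phi}\,M\big[\ln n+\ln(1+W/M)\big],\qquad\Gamma(0)=0.$$

This function is increasing and concave.

**Lemma 1.** *Let $H$ be $\phi$-linked, and let the lengths $\lambda\ge0$ satisfy*

$$\Lambda(X):=\sum_{l\text{ touching }X}c_l\lambda_l\le w(X)+c(\delta X)\quad\text{for all }X\subseteq V. \tag{A.1}$$

*For a sufficiently large constant $C_1$, every routable demand of total amount $M$ has a routing $g$ with $\lambda\cdot g\le\Gamma(M)$.*

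**Proof.** Let $g$ be a routing that minimizes $\lambda\cdot g$. Taking $X=V$ in (A.1) gives $\lambda\cdot g\le\lambda\cdot c\le W$. This proves the lemma when $M\ge\phi W/(96\beta)$. The case $M=0$ is trivial, so assume

$$0<M<\phi W/(96\beta). \tag{A.2}$$

Linear programming duality gives link prices $\pi\ge0$ with two properties. Every path used by $g$ is a shortest path for $\mu=\lambda+\pi$, and $g(l)=c_l$ whenever $\pi_l>0$. Call the links with $\pi_l>0$ *full*. On all other links, $\mu_l=\lambda_l$.

Let $B(z,t)$ be the set of nodes at $\mu$-distance at most $t$ from $z$. We will use the following fact.

(∗) If a shortest path meets $B(z,t)$, its subpath between its first and last nodes in that ball has length at most $2t$. At most two other links of the path touch the ball.

Choose $z$ and $r\ge0$ with $w(B(z,r))\ge W/2$ and $r$ as small as possible.

*Step 1: $r\le16\beta/\phi$.* We may assume $r>0$. Put $\mu'_l=\min\{\mu_l,r\}$ if $l$ touches $B(z,2r)$, and $\mu'_l=0$ otherwise. By (∗), each path of $g$ has $\mu'$-length at most $6r$. Treating the full links and the other links separately gives

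$$\mu'\cdot c\le\mu'\cdot g+\lambda\cdot c\le6rM+W. \tag{A.3}$$

Fix $v\in B(z,r)$. By the minimality of $r$, the nodes at $\mu$-distance at least $r$ from $v$ have weight more than $W/2$. Follow any path from $v$ to such a node until its $\mu$-length first reaches $r$. All links traversed touch $B(z,2r)$, so their total $\mu'$-length is at least $r$. Summing over ordered pairs,

$$\sum_{v,v'}w(v)w(v')\operatorname{dist}_{\mu'}(v,v')\ge rW^2/4.$$

Every cut satisfies $2w(X)w(V\setminus X)\le2Wc(\delta X)/\phi$. Bourgain's theorem therefore bounds the same sum above by $(2\beta W/\phi)\,\mu'\cdot c$. With (A.3) and (A.2),

$$\frac r4\le\frac{2\beta}{\phi}+\frac{12\beta rM}{\phi W}\le\frac{2\beta}{\phi}+\frac r8 .$$

*Step 2: decay outside the ball.* Put $h(v)=\operatorname{dist}_\mu(z,v)$, $X_t=V\setminus B(z,t)$ and $\Lambda_t=\Lambda(X_t)$. The quantity $\Lambda_t$ is nonincreasing in $t$. For $t\ge r$ we have $w(X_t)\le W/2$, so (A.1) and linkedness give

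$$\Lambda_t\le(2/\phi)\,c(\delta X_t).$$

Let $t\ge r$ and $t'=t+8/\phi$. Integration yields

$$4\Lambda_{t'}\le\int_t^{t'}c(\delta X_\sigma)\,d\sigma. \tag{A.4}$$

A link $l$ contributes to this integral only if it touches $X_t$. Its contribution is at most $c_l$ times the change of $\min\{h,t'\}$ across it. That change is at most $\min\{\mu_l,t'\}$, and it is zero unless $l$ touches $B(z,t')$.

The links that are not full thus contribute at most $\Lambda_t$. By (∗), the total variation of $\min\{h,t'\}$ along a path of $g$ is at most $4t'$. So the full links contribute at most $4t'M$. Now (A.4) gives

$$\Lambda_{t'}\le\Lambda_t/4+t'M.$$

Iterate this inequality $k=\lceil\log_4(W/M)\rceil\ge1$ times, starting from $\Lambda_r\le W$. For $T=r+8k/\phi$ we get

$$\Lambda_T\le4^{-k}W+\tfrac43TM\le M+\tfrac43TM.$$

*Step 3: the cost of $g$.* The links touching $X_T$ contribute at most $\Lambda_T$ to $\lambda\cdot g$. Every other link has both ends in $B(z,T)$. By (∗) and $\lambda\le\mu$, these links contribute at most $2TM$. Since $T\ge8$,

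$$\lambda\cdot g\le4TM\le\frac{4M}{\phi}(16\beta+8k)\le\Gamma(M).\qquad∎$$

Path flows $f_j$ in $H$ *induce* the node weights

$$w(v)=\sum_jy_j\sum_{P\text{ with an end at }v}f_{j,P}.$$

For these weights, $W=2\sum_jy_j|f_j|$.

**Lemma 2.** *Let path flows $f_j$ in $H$ satisfy (4), and let $H$ be $\phi$-linked for the induced weights. Let $S$ be a routable demand of total amount $M$. Let $e_j(S)$ be the least total reduction of the requests of $f_j$ that makes them routable together with all of $S$. Then*

$$\sum_jy_j\,e_j(S)\le\Gamma(M).$$

**Proof.** Fix $j$. The linear program that defines $e_j(S)$ is feasible. By duality, there are lengths $\psi\ge0$ such that

$$e_j(S)=\operatorname{cost}_\psi(S)+\sum_Pf_{j,P}\min\{1,\operatorname{dist}_\psi(P)\}-\psi\cdot c .$$

Here $\operatorname{cost}_\psi(S)$ is the cost of sending $S$ along shortest paths, and $\operatorname{dist}_\psi(P)$ is the distance between the ends of $P$.

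For each path $P$, choose numbers $0\le a_{P,l}\le\psi_l$, $l\in P$, whose sum is $\min\{1,\operatorname{dist}_\psi(P)\}$. This is possible because $P$ joins its own ends. Define

$$\lambda^j_l=\frac1{c_l}\sum_{P\ni l}f_{j,P}\,a_{P,l}.$$

Since $f_j\le c$, we have $\lambda^j\le\psi$. For **every** routing $g$ of $S$, we also have $g\le c$ and $\operatorname{cost}_\psi(S)\le\psi\cdot g$. Consequently,

$$e_j(S)\le\lambda^j\cdot c-\psi\cdot(c-g)\le\lambda^j\cdot c-\lambda^j\cdot(c-g)=\lambda^j\cdot g. \tag{A.5}$$

Put $\lambda=\sum_jy_j\lambda^j$, which does not depend on $g$. We check (A.1). A path $P$ of $f_j$ contributes at most $y_jf_{j,P}$ to $\Lambda(X)$, and contributes nothing unless it meets $X$. The paths with an end in $X$ contribute at most $w(X)$. Every other path that meets $X$ crosses the cut, and by (4) these paths contribute at most $c(\delta X)$.

So Lemma 1 supplies a routing $g$ of $S$ with $\lambda\cdot g\le\Gamma(M)$. Multiply (A.5) by $y_j$ and sum over $j$. ∎

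Given a partition of the links into subgraphs, called *pieces*, split each path into its maximal subpaths that lie in one piece. Each such *segment* inherits the value of its path. In each piece $H$, the segments form path flows $f_j^H$ that satisfy (4). Let $W_H$ be the total weight that they induce.

**Lemma 3.** *For $\phi=1/(6\log_2n)$, the links can be partitioned into connected pieces, each $\phi$-linked for its induced weights, with*

$$\sum_HW_H\le4\sum_jy_j|f_j|.$$

**Proof.** Start with the whole network as one *active* piece. Suppose that an active piece $H$ has a nonempty proper node subset $X$ with

$$c(\delta X)\le\phi\min\{w(X),w(V(H)\setminus X)\},$$

where the cut is taken in $H$. Choose $X$ to be the side with at most half of the nodes. Replace $H$ by the two subgraphs induced by the sides, both active. Make each link of the cut a separate inactive piece.

The process terminates. Discard the pieces without links. Every remaining active piece is connected and $\phi$-linked. A single-link piece is also $\phi$-linked, because the weight at each of its ends is at most its capacity.

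Consider the potential

$$\Psi=\sum_{H\text{ active}}W_H\Big(1+\frac{\log_2|V(H)|}{\log_2n}\Big)+\sum_{H\text{ inactive}}W_H .$$

In a split, the old segment ends in $X$ lower $\Psi$ by at least $w(X)/\log_2n$. The other old ends do not raise it. By (4), the new ends have weight at most $c(\delta X)$ on each side, and at most $2c(\delta X)$ in the new inactive pieces. They raise $\Psi$ by at most

$$6c(\delta X)\le w(X)/\log_2n .$$

Thus $\Psi$ never increases. It starts at $4\sum_jy_j|f_j|$ and is always at least $\sum_HW_H$. ∎

We now prove Theorem 1. Take the partition of Lemma 3 and fix a piece $H$. Let $\operatorname{sh}_H(R)$ be the shortfall of the flows $f^H_j$, $j\in R$, within $H$. Let $S_R$ be a reduced demand that attains it. Its total amount is at most $M(R)=\sum_{j\in R}|f_j^H|$. For $j\notin R$,

$$\operatorname{sh}_H(R\cup\{j\})-\operatorname{sh}_H(R)\le e_j(S_R).$$

Let $R_t$ contain each $j$ independently with probability $ty_j$, and put $F(t)=\mathbb E\operatorname{sh}_H(R_t)$. This is a polynomial in $t$ with $F(0)=0$. For $t\le\rho\le1/2$,

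$$
\begin{aligned}
F'(t)&=\sum_j\frac{y_j}{1-ty_j}\,\mathbb E\Big[\mathbf 1_{j\notin R_t}\big(\operatorname{sh}_H(R_t\cup\{j\})-\operatorname{sh}_H(R_t)\big)\Big]\\
&\le2\,\mathbb E\sum_jy_je_j(S_{R_t})\ \le\ 2\,\mathbb E\,\Gamma(M(R_t))\ \le\ 2\,\Gamma(\rho W_H).
\end{aligned}
$$

The last two steps use Lemma 2, the monotonicity and concavity of $\Gamma$, and $\mathbb E M(R_t)=tW_H/2$. Hence

$$\mathbb E\operatorname{sh}_H(R)\le\frac{2C_1}{\phi}\,\rho^2W_H\big[\ln n+\ln(1+1/\rho)\big]. \tag{A.6}$$

Finally, take an optimal routing in every piece. For each original path, concatenate the routings of its segments, and send the smallest amount retained by any segment. The pieces have disjoint links, so the capacities are respected. The amount lost by the path is at most the sum of the amounts lost by its segments. Therefore

$$\operatorname{sh}(R)\le\sum_H\operatorname{sh}_H(R).$$

Sum (A.6) over the pieces, apply Lemma 3, and use $\mathbb E\sum_{j\in R}|f_j|=\rho\sum_jy_j|f_j|$. ∎

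## Appendix B. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The running time, the rate bounds and the load bound follow from the description of the algorithm. It remains to bound the utility when $\varepsilon\ge1/n$.

For $y_j>0$, decompose $x_j/y_j$ into a path flow $f_j$ of size $d_j$. Every subfamily of these flows satisfies (4). Condition on $\kappa$, and write $p(R)=\sum_{j\in R}p_j$.

Apply Theorem 1 separately to each class $k\equiv\kappa\pmod L$. This gives flows $g_j$, $j\in R$, with $|g_j|\le d_j$, such that each class on its own respects the capacities. Within class $k$ we have $2^k\le p_j/d_j<2^{k+1}$. By the choice of $\rho$,

$$\mathbb E\sum_{j\in R}p_j\big(1-|g_j|/d_j\big)\le2\eta\,\mathbb E\,p(R). \tag{B.1}$$

Next we superpose the classes. From each $g_j$, delete the paths that use a link of capacity below $\eta d_j/m$. This removes at most $\eta d_j$.

Fix a link $l$ that is still used, and let $j$ be an option of the lowest class using it. Then $d_j\le mc_l/\eta$. Any sampled option $i$ of a higher class has $k_i\ge k_j+L$, so

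$$d_i\le2^{1-L}\,\frac{p_i}{p_j}\,d_j\le2^{1+\tau-L}d_j\le\frac{\eta\,c_l}{J}.$$

Thus all higher classes together put at most $\eta c_l$ on $l$, and the total load is at most $(1+\eta)c_l$.

Multiplying all flows by $1-\eta$ gives a feasible point for Step 3 with $z_j\ge|g_j|/d_j-2\eta$. By (B.1), the optimum of Step 3 satisfies

$$\mathbb E\sum_{j\in R}p_j(1-z_j)\le4\eta\,\mathbb E\,p(R).$$

An option that is not served has $1-z_j>\varepsilon/(1+\varepsilon)\ge8\eta$. The served options therefore have expected total profit at least $\mathbb E\,p(R)/2$.

The profits of one source are distinct terms of a geometric sequence with ratio 2. So Step 4 keeps at least half of the served profit. Averaging over $\kappa$ and using Proposition 1,

$$\mathbb E\sum_sU_s(r_s)\ge\frac{\rho}{4L}\,\mathrm{LP}\ge\frac{\rho}{16L}\,\mathrm{OPT}.$$

Since $\rho=\Omega(\varepsilon/\ln^2n)$ and $L=O(\ln n)$, the theorem follows. ∎

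**Proof of Corollary 1.** Write $U_s(r)=P(r^{1/\ell})$, where $P$ has degree at most $\ell$. For $0<v\le\zeta_s^{1/\ell}$ we have $0\le P\le P(v)$ on $[0,v]$. Markov's inequality (Borwein & Erdélyi, 1995) gives

$$|P'|\le2\ell^2P(v)/v\quad\text{on }[0,v]. \tag{B.2}$$

Take $\varepsilon=1/(4\ell)$. Since $(1+\varepsilon)^{-1/\ell}\ge1-\varepsilon/\ell$, inequality (B.2) implies

$$U_s\big(r/(1+\varepsilon)\big)\ge(1-2\ell\varepsilon)U_s(r)=U_s(r)/2 .$$

Apply Theorem 2 and divide all flows by $1+\varepsilon$.

No oracle is needed. By (B.2), rounding $r^{1/\ell}$ down to an integer power of $1-1/(4\ell^2)$ loses at most half of the utility. Also by (B.2), values of $r^{1/\ell}$ below $\bar r_s^{1/\ell}/(4\ell^2n)$ give utility at most $u/(2n)$. Hence each $U_s$ can first be replaced on $[0,\bar r_s]$ by an explicit smaller staircase with $O(\ell^2\log(\ell n))$ steps. This lowers the optimum by at most a constant factor. ∎

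## Appendix C. Proof of Theorem 3

For every fixed $\gamma'>0$, it is NP-hard to approximate the independence number $\alpha$ of a graph on $N$ vertices within $N^{1-\gamma'}$ (Zuckerman, 2007).

Given such a graph, create a source $s_v$ for each vertex, a router $b_e$ for each edge, and one destination. Join each $b_e$ to the destination and to the sources of its two ends, by links of capacity $1/N$. Join $s_v$ to the destination by a link of capacity $1-\deg(v)/N$. Set every $\zeta_s=1$. The network has $O(N^2)$ nodes.

The sources of an independent set can all send rate 1. If $e=vv'$ is an edge, the cut around $\{s_v,s_{v'},b_e\}$ has capacity $2-1/N$.

(a) Use a unit step at rate 1, and take $\varepsilon=1/(2N)$. Since $(1+\varepsilon)(2-1/N)<2$, the served sources form an independent set even with the enlarged capacities. Moreover, $\mathrm{OPT}=\alpha$. The stated guarantee would produce independent sets of expected size at least $\alpha/(N^{1-\gamma}\operatorname{polylog}N)$. Polynomially many repetitions would then imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

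(b) Put $k=24N\lceil\log_2N\rceil^2$, $\ell=2k+1$ and $\theta=1/(2N\ell)$. With $T_k$ the Chebyshev polynomial, define

$$Q(v)=\int_0^vT_k\Big(\frac{t}{1-\theta}\Big)^2dt,\qquad U(r)=\frac{Q(r^{1/\ell})}{Q(1)}.$$

This utility is nondecreasing and has the form (2), with rational coefficients of polynomial size. Also $U(1)=1$, so $\mathrm{OPT}\ge\alpha$.

Since $|T_k|\le1$ on $[0,1]$, we have $Q(1-\theta)\le1$. For $x\ge0$ we have $T_k(1+x)\ge\frac12(1+\sqrt{2x})^k$. Integrating over $[1-\theta/2,1]$ and using $k\sqrt\theta\ge2\log_2N$ gives, for large $N$,

$$Q(1)\ge\frac\theta8\,(1+\sqrt\theta)^{2k}\ge\frac\theta8\,4^{k\sqrt\theta}\ge\frac{N^3}{16\ell}\ge N .$$

If $r\le1-1/(2N)$, then $r^{1/\ell}\le1-\theta$, and so $U(r)\le1/N$. In a feasible allocation, the sources with larger rates form an independent set $I$, by the cut above. The total utility is therefore at most $|I|+1$.

Taking $I$, or a single vertex if $I$ is empty, gives an independent set whose size is at least half of that utility. Since $\ell=O(N\log^2N)$, the conclusion follows as in (a). ∎
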